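# A Short Proof of Nonasymptotic Confidence Bands in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Pflug obtained confidence bands for linear recourse problems, valid for every sample size, by computing a metric entropy and inserting it into a deep inequality of Talagrand. We prove both parts directly. The simplification lies in Talagrand's inequality for uniformly bounded classes with polynomial bracketing numbers. For deviations above an explicit threshold, we obtain it by applying Markov's inequality to one finite mixture of likelihood ratios. The exponent and the polynomial factor are Talagrand's, and the constant becomes explicit. The bands follow for recourse problems with a nonempty, uniformly bounded dual feasible set and a bounded right-hand side which is Lipschitz in the decision, with a square integrable Lipschitz constant.

## 1 Introduction

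Let $X\subset\mathbb R^d$ and let $s_1,\dots,s_n$ be independent observations with law $P$. We compare the stochastic program

$$\min_{x\in X}\,[c(x)+F(x)],\qquad F(x)=\int f(x,\omega)\,P(d\omega),\tag{1}$$

with its sampled version

$$\min_{x\in X}\,[c(x)+F_n(x)],\qquad F_n(x)=\frac1n\sum_{i=1}^n f(x,s_i).\tag{2}$$

A nonasymptotic confidence band is a bound for

$$\mathbb P\Big\{\sup_{x\in X}|F_n(x)-F(x)|\ge \frac M{\sqrt n}\Big\}\tag{3}$$

which holds for all $n$ and does not depend on $n$.

The main result of Pflug [5] is such a band for the linear recourse problem. It consists of two theorems. Theorem 1 of [5], quoted there from Talagrand [9], bounds (3) in terms of the covering type of the integrands. Theorem 2 of [5] determines this covering type from that of $X$. Nearly all of the difficulty is in the first theorem. Later explicit bounds for (3), such as those of Krätschmer [3], rest on concentration inequalities for suprema and do not have the sharp exponent.

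We prove both theorems, keeping the numbering of [5]. The proof of Theorem 1 uses only Taylor's formula and the inequalities of Jensen and Markov. It needs no symmetrization, no concentration inequality for suprema and no bound for an expected supremum. The proof of Theorem 2 is a few lines of linear programming duality. The printed statements in [5] need small corrections, which are explained in Remarks 1 and 2. We do not revisit the entropy calculations of [5] for classes of derivatives; Theorem 1 assumes no continuity and can be combined with them as before.

Section 2 passes from bands to solutions. Section 3 proves Talagrand's inequality, and Section 4 treats linear recourse. Section 5 compares the argument with earlier ones.

## 2 From confidence bands to solutions

Put $G=c+F$. Suppose that its set $X^*$ of minimizers is nonempty and that, for some $\kappa,\gamma>0$,

$$G(x)\ge\min_X G+\kappa\,\operatorname{dist}(x,X^*)^\gamma\qquad(x\in X).\tag{4}$$

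The following fact is standard (see [5], [7]).

**Lemma 1.** If (4) holds and $\sup_X|F_n-F|\le\epsilon$, then every solution $X_n$ of (2) satisfies $\operatorname{dist}(X_n,X^*)\le(2\epsilon/\kappa)^{1/\gamma}$.

**Proof.** For $x^*\in X^*$ we have
$$G(X_n)\le c(X_n)+F_n(X_n)+\epsilon\le c(x^*)+F_n(x^*)+\epsilon\le G(x^*)+2\epsilon .$$
Now use (4). □

## 3 Metric entropy and Talagrand's inequality

We write $Pf=\int f\,dP$ and $P_nf=\frac1n\sum_i f(s_i)$. The norm of $L_2(P)$ is $\|\cdot\|_2$. Let $v,V>0$.

**Definition 1.** A set in $\mathbb R^d$ has *covering type* $(v,V)$ if, for each $0<\epsilon\le V$, it is covered by at most $(V/\epsilon)^v$ balls of diameter $\epsilon$.

**Definition 2.** A *bracket* $[g,h]$ consists of the functions lying between two measurable functions $g\le h$. Its *width* is $\|h-g\|_2$. A class $\mathcal F$ of measurable functions has *covering type* $(v,V)$ if, for each $0<\epsilon\le V$, it is covered by at most $(V/\epsilon)^v$ brackets of width at most $\epsilon$.

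A class of type $(v,V)$ is also of type $(v,V')$ for $V'>V$, since one bracket suffices when $\epsilon\ge V$. We put
$$K(u)=60000\,\max(u,1).$$

**Theorem 1.** Let $\mathcal F$ have covering type $(v,V)$, and let $|f|\le C_0$ for all $f\in\mathcal F$. Then for all $n\ge1$ and all $M\ge2C_0\sqrt v$,

$$\mathbb P\Big\{\sup_{f\in\mathcal F}|P_nf-Pf|\ge\frac M{\sqrt n}\Big\}\le2\left(K\Big(\frac V{2C_0}\Big)\frac M{2C_0\sqrt v}\right)^{v}\exp\Big(-\frac{M^2}{2C_0^2}\Big).\tag{5}$$

The class need not be countable. If the supremum is not measurable, (5) holds for the outer probability.

**Remark 1.** For $v\ge1$ the leading factor $2$ is absorbed by doubling $K$. This gives inequality (21) of [5], where $C_0$ in the exponent is a misprint for $C_0^2$.

Some lower bound on $M$ is necessary, and for small $v$ so is a leading factor. To see this, take $n=1$ and a single function with values $\pm C_0$, each with probability $1/2$. The left side of (5) equals $1$ for $M\le C_0$. The right side tends to $0$ as $M\to0$, and to $2e^{-1/2}$ for $M=C_0$ as $v\to0$.

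For a bounded measurable function $\varphi$, define
$$\Lambda(\varphi)=\log Pe^{\varphi},\qquad \ell(\varphi)=n\,[P_n\varphi-\Lambda(\varphi)].$$
Then $e^{\ell(\varphi)}$ is a likelihood ratio: by independence,
$$\mathbb E\,e^{\ell(\varphi)}=1.\tag{6}$$

We need Hoeffding's lemma [2] with a small surplus.

**Lemma 2.** If $0\le h\le1$ and $0<t\le1$, then
$$\Lambda(4th)\le4t\,Ph+2t^2-\frac{t^4}{10}.$$

**Proof.** Let $p=Ph$. The cases $p=0$ and $p=1$ are trivial. Otherwise convexity gives $\Lambda(4th)\le\psi(4t)$, where $\psi(u)=\log(1-p+pe^u)$. By Taylor's formula,
$$\psi(4t)=4tp+\int_0^{4t}(4t-u)\,\psi''(u)\,du,\qquad \psi''(u)=\frac1{2+2\cosh(u-a)}\le\frac1{4+(u-a)^2},$$
with $a=\log\frac{1-p}p$. Hence $\psi''\le\frac14$ everywhere, and $\psi''\le\frac14-\frac{t^2}{20}$ where $|u-a|\ge t$.

The weight $4t-u$ has total mass $8t^2$ on $[0,4t]$. An interval of length $2t$ carries at most $6t^2$ of it. So the integral is at most $\frac14\cdot8t^2-\frac{t^2}{20}\cdot2t^2$. □

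**Proof of Theorem 1.** Replacing $f$ by $(f+C_0)/2C_0$ and rescaling $M$ and $V$, we may assume $0\le f\le1$, $V\ge1$ and $M\ge\sqrt v$. Put $t=M/\sqrt n$. It suffices to show

$$\mathbb P\Big\{\sup_{f\in\mathcal F}(P_nf-Pf)\ge t\Big\}\le\Big(\frac{60000\,VM}{\sqrt v}\Big)^ve^{-2M^2},\tag{7}$$

because (7) applies equally to the class $1-\mathcal F$. The event is empty for $t>1$, so let $t\le1$.

*Step 1: a convex decomposition.* Choose the integer $m\ge0$ with $\frac12<2^mt\le1$, and set
$$\delta=\frac{\sqrt v}{320M},\qquad \epsilon_k=8^{-k}\delta\quad(0\le k\le m).$$
Then $\delta\le1/320$ and $\epsilon_m\le(2t)^3\delta\le t^3/40$.

Cover $\mathcal F$ by at most $(V/\epsilon_k)^v$ brackets of width at most $\epsilon_k$, each of which meets $\mathcal F$. Let $H_k$ be the set of their upper functions, truncated at $1$. These take values in $[0,1]$. An element of $H_k$ is within $\epsilon_k$ of some $f\in\mathcal F$, and for $k\ge1$ this $f$ is within $\epsilon_{k-1}$ of an element of $H_{k-1}$. So we can fix, for each element of $H_k$, a *parent* in $H_{k-1}$ at $L_2$-distance at most $9\epsilon_k$.

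For $h\in H_k$, let $h=h_k,h_{k-1},\dots,h_0$ be its successive ancestors. Define
$$\varphi_0[h]=4th\quad(k=0),\qquad \varphi_k[h]=4t\,\big(h_0+2^k(h_k-h_{k-1})\big)\quad(1\le k\le m).$$
All these functions are at most $8$, since $2^kt\le1$. The weights
$$w_0=2^{-m},\qquad w_k=2^{-k}\quad(1\le k\le m)$$
add up to one. For $h\in H_m$, abbreviate $\varphi_k=\varphi_k[h_k]$. The increments telescope, and
$$4th=\sum_{k=0}^mw_k\varphi_k.\tag{8}$$

*Step 2: $\Lambda$ is almost linear along (8).* For $a,b\le8$, Taylor's formula gives
$$e^b\le e^a(1+b-a)+\tfrac12e^8(b-a)^2.$$
Take $a=\varphi_0$ and $b=\varphi_k$, and average with the weights $w_k$. By (8), the first terms add up to $e^{\varphi_0}(1+4th-\varphi_0)\le e^{4th}$. Integration yields
$$\sum_{k=0}^mw_k\,Pe^{\varphi_k}-Pe^{4th}\le8e^8t^2\sum_{k=1}^m2^k(9\epsilon_k)^2\le\frac{648\,e^8}{31}\,t^2\delta^2\le(320\,t\delta)^2=\frac vn.$$
Since the logarithm is concave and $Pe^{4th}\ge1$, we get $\sum_kw_k\Lambda(\varphi_k)\le\Lambda(4th)+v/n$. Together with (8), this means
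$$\sum_{k=0}^mw_k\,\ell(\varphi_k)\ge\ell(4th)-v.\tag{9}$$

*Step 3: Markov's inequality.* By (6), the random variable
$$T=\sum_{k=0}^m\frac{w_k}{|H_k|}\sum_{g\in H_k}e^{\ell(\varphi_k[g])}$$
has expectation $1$. Fix $h\in H_m$ and keep only the term $g=h_k$ in each inner sum. Concavity of the logarithm, (9) and $\sum_kkw_k\le2$ give
$$\log T\ge\sum_{k=0}^mw_k\Big(\ell(\varphi_k)-v\log\frac{8^kV}\delta\Big)\ge\ell(4th)-v\log\frac{64eV}\delta.\tag{10}$$

Every $f\in\mathcal F$ lies below some $h\in H_m$ with $Ph-Pf\le\epsilon_m$. As $H_m$ is finite, on the event in (7) some $h\in H_m$ satisfies $P_nh-Ph\ge t-t^3/40$. For this $h$, Lemma 2 gives
$$\ell(4th)\ge n\Big[4t\Big(t-\frac{t^3}{40}\Big)-2t^2+\frac{t^4}{10}\Big]=2M^2.$$
By (10), the event in (7) is therefore contained in the measurable event
$$\big\{T\ge(64eV/\delta)^{-v}e^{2M^2}\big\}.$$
Markov's inequality bounds its probability by $(64eV/\delta)^ve^{-2M^2}$. Since $64\cdot320\,e<60000$, (7) follows. □

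## 4 The linear recourse problem

Now let
$$f(x,\omega)=\min\{q(\omega)^Ty : W(\omega)y=b(x,\omega),\ y\ge0\},$$
where the data are measurable in $\omega$. The value of a linear program is a Borel function of its data, so each $f(x,\cdot)$ is measurable.

**Assumption A.** There are constants $C_0,C_1,C_2>0$ and a function $L\ge0$ with $\|L\|_2\le C_2$ such that, outside a null set which we discard,

(i) the set $D(\omega)=\{u:W(\omega)^Tu\le q(\omega)\}$ is nonempty and contained in $\{u:\|u\|\le C_1\}$;

(ii) $\|b(x,\omega)\|\le C_0$ and $\|b(x,\omega)-b(x',\omega)\|\le L(\omega)\|x-x'\|$ for all $x,x'\in X$.

**Remark 2.** Assumption A2 of [5] asks instead that $b$ be differentiable, and takes $L=\sup_{x\in X}\|\nabla b(x,\cdot)\|$. The proof there uses this $L$ as a Lipschitz constant. That is correct if $X$ is convex, and for arbitrary $X$ if $b(x,\omega)=h(\omega)-T(\omega)x$. Both cases are contained in Assumption A.

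Without some such condition the conclusion fails. Take $X=[0,1]\cup[2,3]$, which has type $(1,6)$. Let $W=(1,-1)$, $q=(1,1)^T$ and $b(x)=x/10+\mathbf 1_{\{x>3/2\}}$. Then $f=|b|$, $C_1=1$ and $|b'|=1/10$ on $X$. But type $(1,0.6)$ would put $f(0)=0$ and $f(2)=1.2$ into one bracket of width $0.6$.

**Theorem 2.** Suppose that Assumption A holds and that $X$ has covering type $(v,V)$. Then $\mathcal F_X=\{f(x,\cdot):x\in X\}$ is bounded by $C_0C_1$ and has covering type $(v,C_1C_2V)$.

**Proof.** By duality, $f(x,\omega)=\max_{u\in D(\omega)}u^Tb(x,\omega)$. Hence $|f|\le C_0C_1$, and $f(\cdot,\omega)$ has Lipschitz constant $C_1L(\omega)$.

Given $0<\epsilon\le C_1C_2V$, split $X$ into at most $(V/\eta)^v$ nonempty sets of diameter at most $\eta=\epsilon/(C_1C_2)$. For such a set $S$, let $g=\inf_{x\in S}f(x,\cdot)$. This function is measurable, because a countable dense subset of $S$ gives the same infimum. The bracket $[g,\,g+C_1L\eta]$ contains $f(x,\cdot)$ for all $x\in S$, and its width is at most $\epsilon$. □

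Theorems 1 and 2 and Lemma 1 now give the confidence bands. The supremum below is measurable, since $F_n-F$ is continuous on $X$.

**Corollary.** Under the hypotheses of Theorem 2, let $M\ge2C_0C_1\sqrt v$ and
$$\alpha=2\left(K\Big(\frac{C_2V}{2C_0}\Big)\frac M{2C_0C_1\sqrt v}\right)^{v}\exp\Big(-\frac{M^2}{2C_0^2C_1^2}\Big).$$
For each $n\ge1$, with probability at least $1-\alpha$,
$$\sup_{x\in X}|F_n(x)-F(x)|<\frac M{\sqrt n}.$$
If (4) also holds, then on the same event every solution $X_n$ of (2) satisfies
$$\operatorname{dist}(X_n,X^*)\le\Big(\frac{2M}{\kappa\sqrt n}\Big)^{1/\gamma}.$$

## 5 A comparison to earlier proofs

We use the normalization $0\le f\le1$. The difficulty in Theorem 1 is to obtain the exponent $2M^2$, the power $M^v$ and independence of $n$ simultaneously. The two familiar short arguments do not achieve this.

- Hoeffding's inequality with a union bound over one family of brackets leaves a power of $n$ in front of the exponential.
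- The bounded differences inequality gives $e^{-2(M-a)^2}$, where $a$ bounds the expected supremum of $\sqrt n\,|P_nf-Pf|$. This loses a factor of order $e^{4aM}$.

Talagrand [9] (see also [11, Theorem 2.14.9]) partitions the class into small pieces. He controls the supremum on each piece by chaining and by deviation inequalities of isoperimetric origin, and then sums over the pieces. We know of no published proof of (5) which avoids this kind of local analysis.

In Section 3, inequality (9) replaces it. The first order terms of the $\Lambda(\varphi_k)$ cancel in the average, so the whole chain costs only a multiple of $M^2\delta^2$ in the exponent. This allows a starting mesh of order $\sqrt v/M$, which produces the power $M^v$. The surplus in Lemma 2 lets the chain stop at a mesh of order $t^3$. Up to that point the functions $\varphi_k$ stay bounded by $8$, so no adaptive truncation is needed. The numerical value of $K$ is large, and we have not tried to optimize it.

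The ingredients have a history. Writing a chain as a convex combination of rescaled increments is familiar from Talagrand's work on Gaussian processes [8]. Suprema of the likelihood ratios $e^{\ell(\varphi)}$ appear in the theory of universal coding. They were bounded in terms of entropy by Opper and Haussler [4] and by Grünwald and Mehta [1], the latter using a partition and Talagrand's concentration inequality. Lemma 2 is a weak dual form of the known fourth order refinement of Pinsker's inequality (see [10]), and we do not claim as new the idea of spending such a surplus on a discretization error. What we believe to be new is the proof of (5) through (9) and the single mixture $T$.

The proof of Theorem 2 is the standard bracketing of a Lipschitz family [11, Theorem 2.7.11], combined with the dual representation used in [5] and [6]. It dispenses with the vertices of the dual polyhedron and with the auxiliary lemmas of [5], but we claim no new idea for it.
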